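# When does the weighted $L^p$-depth determine the distribution?

Claude

*Autonomous unpublished manuscript*

**Summary:** The weighted $L^p$-depth on $\mathbb R^d$, $d\ge2$, is studied for distributions with a finite weighted moment. The weights are continuous, non-decreasing and non-constant, and satisfy a doubling condition. For $1<p<\infty$, $p\ne2$, all weights whose depth fails to determine the distribution are found. Each is a polynomial in $r^p$, with exponents from an explicit list, plus a term without low frequencies, and each grows at least as fast as $r^p$. For these $p$, therefore, the depth determines the distribution as soon as the induced median withstands one outlier in one sample. For $p=1,2,\infty$ this is false, even for convex Lipschitz weights with the best possible breakdown point. The main tool is a rigidity theorem for Fourier transforms of functions of the $L^p$-norm.

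**Keywords:** Breakdown point, characterization of distributions, depth function, $L^p$-norm, median, potential, spectral gap. JEL C10, C14.

## 1. Introduction

A depth function can stand in for a multivariate distribution only if different distributions have different depths. Deciding when this holds is a basic problem of the theory (see Nagy, Schütt and Werner, 2019). The zonoid depth has the property (Koshevoy and Mosler, 1997). The halfspace depth has it among empirical distributions (Struyf and Rousseeuw, 1999), but not in general (Nagy, 2021).

Extending the $L^p$-depth of Zuo and Serfling (2000), Zuo (2004) proposed the depth
$$WL^pD(x;F)=\frac1{1+Ew(\|x-X\|_p)},\qquad X\sim F.\tag1$$
It is cheap to evaluate, and the weight $w$ can be chosen to make the deepest point robust. Such a choice limits the effect of remote observations. Does it also discard information about $F$? Which weights do?

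For power weights $w(r)=r^\gamma$ the answer is classical. The univariate case is the equimeasurability theorem of Plotkin and Rudin (see Rudin, 1976). Gorin and Koldobskii (1987) found the exceptional exponents for the $L^p$-norms on $\mathbb R^d$. See also Linde (1986) for infinite-dimensional spaces and Mattner (1992) for Euclidean ones. For a general weight, Wiener's Tauberian argument reduces the question to whether the Fourier transform of $w(\|x\|_p)$ vanishes on an open set. We know of no earlier result that decides this for arbitrary weights when $1<p<\infty$, $p\ne2$.

This paper gives the complete answer for these $p$, for all $d\geq2$, and for all continuous, non-decreasing, non-constant weights with a doubling property. No smoothness or convexity is assumed. The depth can lose information only if $w(r)$ is asymptotic to a multiple of one of the exceptional powers of Gorin and Koldobskii. All of these are superlinear, so in this range of $p$ a robust median forces the depth to determine $F$. The three classical norms, $p=1,2,\infty$, are exactly those for which this implication fails.

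Section 2 treats the depth and Section 3 the median. Section 4 contains some remarks. The two main proofs are in the Appendix.

## 2. Weighted $L^p$-depth

Throughout, $d\ge2$ and $1/p+1/q=1$. A *weight* is a continuous, non-decreasing, non-constant function $w:[0,\infty)\to[0,\infty)$ such that, for some $C$,
$$1+w(2r)\le C(1+w(r)),\qquad r\ge0.\tag2$$
This covers the weights satisfying the growth condition of Zuo (2004), and bounded weights as well. Let $\mathcal F_w$ be the class of distributions with $Ew(\|X\|_p)<\infty$.

**Definition 1** The depth (1) is *characterizing* if distinct members of $\mathcal F_w$ have distinct depth functions.

**2.1. Spectral gaps.** Let $\mathcal W$ be the space of continuous real functions on $[0,\infty)$ of at most polynomial growth. It contains all weights. Write $\hat\phi(\xi)=\int e^{-i\xi'x}\phi(x)\,dx$. For $w\in\mathcal W$ put
$$f_w(x)=w(\|x\|_p),\qquad u_w=\hat f_w,\qquad Z(w)=\mathbb R^d\setminus\operatorname{supp}u_w,$$
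where $u_w$ is a tempered distribution. The set $Z(w)$ is open and invariant under permutations and sign changes of the coordinates.

The following criterion is of a familiar type; compare Sriperumbudur *et al.* (2010) for positive definite kernels.

**Proposition 1** *Let $1\le p\le\infty$ and let $w$ be a weight. The depth is characterizing if and only if $Z(w)=\emptyset$.*

**Proof** If $Z(w)\ne\emptyset$, take a real Schwartz function $\phi\ne0$ with $\hat\phi\in C_c^\infty(Z(w)\setminus\{0\})$. Then $\int\phi=0$ and $f_w*\phi=0$. The normalized positive and negative parts of $\phi$ are two densities with the same depth.

Conversely, suppose that $F\ne G$ in $\mathcal F_w$ have the same depth. The function $m=1+f_w$ grows at most polynomially, and $m(x+y)\le Cm(x)m(y)$ by (2). Let $\phi$ be the convolution of $F-G$ with a normal density. Then $\phi\in L^1(m\,dx)$, $f_w*\phi=0$, and $\hat\phi(\xi_0)\ne0$ for some $\xi_0$.

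Wiener's lemma for such weighted algebras (Reiter and Stegeman, 2000) gives $\psi\in L^1(m\,dx)$ with $\hat\psi\hat\phi=1$ on an open neighborhood $V$ of $\xi_0$. If $\hat\chi\in C_c^\infty(V)$, then $\chi=\phi*\psi*\chi$, so $f_w*\chi=0$ by Fubini's theorem. Hence $V\subset Z(w)$. ∎

For $p=2$ one can delete a spherical shell from the spectrum of $f_w$ and still have a function of the norm. Our first main result shows that this is impossible for the other $p\in(1,\infty)$: every gap reaches down to the origin.

**Theorem 1** *Let $1<p<\infty$, $p\ne2$, and $w\in\mathcal W$. If $\xi\in Z(w)$ has no zero coordinate, then $\xi/R\in Z(w)$ for every $R\ge1$.*

For non-integer $p$ the proof uses the fractional singularities of the unit sphere on the coordinate hyperplanes. That step is related to the anti-locality of fractional integrals (Riesz, 1938). For integer $p$ the proof uses the algebraic structure of the sphere.

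**2.2. The exceptional weights.** Let $\sigma$ be the measure on $\{\theta:\|\theta\|_p=1\}$ for which $dx=r^{d-1}dr\,d\sigma(\theta)$ when $x=r\theta$. Let $h_w$ be the univariate Fourier transform of $|r|^{d-1}w(|r|)$.

For $\chi\in C_c^\infty(\mathbb R^d)$, let $k_\chi$ be the density of $\xi'\theta$ under $\chi(\xi)\,d\xi\,d\sigma(\theta)$. It is smooth and even, and vanishes for $|s|>\max_{\operatorname{supp}\chi}\|\xi\|_q$. Since $\hat k_\chi(r)=\int\hat\chi(r\theta)\,d\sigma(\theta)$, polar coordinates give
$$\langle u_w,\chi\rangle=\tfrac12\langle h_w,k_\chi\rangle.\tag3$$
Call $v\in\mathcal W$ *high-pass* if $h_v$ vanishes on some interval $(-b,b)$, $b>0$. By (3), $Z(v)$ then contains $\{\|\xi\|_q<b\}$.

Certain powers are a second source of gaps. Let $\mathcal K$ be the set of integers $k\ge0$ for which at least one of the following holds:

- $k<d$;
- $p$ is an even integer;
- $p$ and $k-d$ are both odd integers.

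**Proposition 2** (Gorin and Koldobskii, 1987) *Let $1\le p<\infty$ and let $k\ge0$ be an integer. Then $Z(r^{kp})$ contains $(0,\infty)^d$ if $k\in\mathcal K$, and is empty otherwise.*

**Proof** Expand $(\sum_j|x_j|^p)^k$. On $(0,\infty)$ the transform of $|x|^a$, $a\geq0$, is $c_a\xi^{-1-a}$, where $c_a=0$ exactly when $a$ is an even integer. Distinct monomials are linearly independent on every open set. So the transform vanishes on the whole orthant, unless $k=n_1+\dots+n_d$ with no $pn_j$ an even integer. In that case it vanishes on no open set.

Such a decomposition requires $k\geq d$. It never exists for even $p$, and for odd $p$ it exists exactly when $k-d$ is even and non-negative. For non-integer $p$ and $k\ge d$, one of $(k-d+1,1,\dots,1)$ and $(k-d,2,1,\dots,1)$ works. ∎

Our second main result says that there are no further sources.

**Theorem 2** *Let $1<p<\infty$, $p\ne2$, and $w\in\mathcal W$. Then $Z(w)\ne\emptyset$ if and only if*
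$$w(r)=\sum_{k\in\mathcal K}c_kr^{kp}+v(r),\tag4$$
*where the sum is finite and $v$ is high-pass. In particular, the depth of a weight is characterizing if and only if the weight is not of the form (4).*

**Corollary 1** *Let $1<p<\infty$, $p\ne2$, and let $w$ be a weight whose depth is not characterizing. Then $w(r)/r^{kp}\to c$ as $r\to\infty$, for some $c\in(0,\infty)$ and some $k\in\mathcal K$ with $k\ge1$.*

**Proof** Let $cr^\beta$ be the leading term of the sum in (4), with $c=\beta=0$ if the sum vanishes. Take a Schwartz probability density $\psi$ whose transform is supported in the gap of $h_v$ around 0. Then
$$\int|r|^{d-1}v(|r|)\psi(R-r)\,dr=0\qquad\text{for all }R.\tag5$$
As $R\to\infty$, the range $|r-R|>\sqrt R$ contributes $o(1)$. Since $w$ is monotone, it follows that
$$w(R-\sqrt R)\le(c+o(1))R^\beta,\qquad w(R+\sqrt R)\ge(c+o(1))R^\beta.$$
Hence $w(r)/r^\beta\to c$. If $\beta=0$, then $v=w-c\le0$. The entire function $\psi$ is positive almost everywhere on $\mathbb R$, so (5) forces $w$ to be constant, which is excluded. Thus $\beta>0$ and $c>0$. ∎

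**Example 1** Let $1<p<\infty$, $p\ne2$. Every weight with $\liminf_{r\to\infty} w(r)/r^p=0$ gives a characterizing depth. This covers all Lipschitz, subadditive or bounded weights, such as Huber's function, $\log(1+r)$ and Tukey's biweight loss.

**Example 2** The term $v$ in (4) cannot be dropped. Let $V\neq0$ be an even real Schwartz function whose transform vanishes near 0, and let $2n\ge p+d$. For small $\epsilon>0$, the function $r^p+\epsilon r^{2n+1-d}V(r)$ is a weight of the form (4).

## 3. Weighted $L^p$-median

The sample weighted $L^p$-median minimizes $\sum_{i=1}^nw(\|x-X_i\|_p)$, with minimizers averaged in case of ties. Its breakdown point is the smallest fraction of observations whose replacement can make it unbounded (Donoho and Huber, 1983).

Zuo (2004, Proposition 6) showed that unbounded subadditive weights attain $\lfloor(n+1)/2\rfloor/n$, the optimum under translation equivariance. His proof is written for $p=2$, but it uses only the triangle inequality.

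**Theorem 3** *Let $1<p<\infty$, $p\ne2$, and let $w$ be a weight. Then the weighted $L^p$-depth is characterizing, or the weighted $L^p$-median has breakdown point $1/n$ at every sample of every size $n$.*

**Proof** Suppose the depth is not characterizing. By Corollary 1, $w(r)\sim cr^\beta$ with $\beta>1$. Replace $X_n$ by $Re$, where $\|e\|_p=1$, and let $R\to\infty$.

For each $\epsilon>0$ we have $|w(r)-cr^\beta|\le\epsilon r^\beta+C_\epsilon$. Therefore the objective at $x=Ry$, divided by $cR^\beta$, has minimizers that remain bounded, and it converges locally uniformly to
$$(n-1)\|y\|_p^\beta+\|y-e\|_p^\beta.$$
This limit is strictly convex and has a negative derivative at 0 in the direction $e$. Its unique minimizer $y^*$ is thus non-zero. All minimizers of the original objective, and so also their average, equal $R(y^*+o(1))$. ∎

The restriction on $p$ is sharp.

**Proposition 3** *Let $p\in\{1,2,\infty\}$ and $\epsilon>0$. There is a convex, Lipschitz, subadditive weight with $\sup_r|w(r)-r|\le\epsilon$ whose depth is not characterizing. Its median has the best possible breakdown point.*

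**Proof** It suffices to find a convex Lipschitz weight $w_1$ with $|w_1(r)-r|\le2$ and $Z(w_1)\ne\emptyset$. Indeed, $w_1+6$ is then subadditive, and $w(r)=\eta\,(w_1(r/\eta)+6)$ works for small $\eta$.

For $p=1$, take $w_1(r)=r$ and use Proposition 2.

For $p=2$, let $f(x)=(1+\|x\|_2^2)^{1/2}$. Away from the origin, $\hat f$ agrees with a Schwartz function. Let $\chi\in C_c^\infty$ be real, radial and equal to 1 near 0. Define $f_T$ by $\hat f_T(\xi)=\chi(\xi/T)\hat f(\xi)$. Then $f_T-f\to0$ in the Schwartz space as $T\to\infty$. Since $(\sqrt{1+r^2})''=(1+r^2)^{-3/2}$, the even function $w_T(r)=f_T(r,0,\dots,0)$ is convex for large $T$. It is also Lipschitz and within 2 of $|r|$. Take $w_1=w_T$.

For $p=\infty$, let $\chi\in C_c^\infty((0,\infty)^d)$. Integration over cubes gives
$$\langle u_{w_1},\chi\rangle=-\int_0^\infty w_1'(r)\Psi(r)\,dr,\qquad\Psi(r)=\int\chi(\xi)\prod_j\frac{2\sin r\xi_j}{\xi_j}\,d\xi.$$
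The Schwartz function $\Psi$ has parity $(-1)^d$. Its spectrum lies in the set of sums $\sum_j\pm\xi_j$ with $\xi\in\operatorname{supp}\chi$. Take $w_1(r)=r$ for even $d$ and $w_1=w_T$ for odd $d$. Then $w_1'$, as a function on $\mathbb R$, has the parity of $\Psi$ and a compact spectrum. The integral therefore vanishes when $\xi_1-\xi_2-\dots-\xi_d$ is large on $\operatorname{supp}\chi$. ∎

## 4. Concluding remarks

For $d\geq2$ and $1<p<\infty$, $p\ne2$, a weight may be chosen for the robustness of its median alone. The resulting depth automatically retains the whole distribution. The Euclidean norm gives no such guarantee, since an arbitrarily small uniform change of the weight $w(r)=r$ can destroy the property.

The results concern uniqueness only. They give no bound on the distance between two distributions whose depths are close. We also do not know which norms outside the $L^p$ family satisfy Theorem 1.

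## Appendix

Analytic means real analytic. Besides the Paley–Wiener–Schwartz theorem, we use three classical facts (see Hörmander, 1990; Levin, 1996).

- **(T)** Titchmarsh's theorem: if two locally integrable functions on $\mathbb R$ have supports bounded below, then the left end point of the support of their convolution is the sum of the two left end points.
- **(PL)** An entire function of order less than $1/2$ that is polynomially bounded on a ray is a polynomial.
- **(K)** Krein's theorem: an entire function that is a quotient of bounded holomorphic functions in each of two complementary half-planes has exponential type.

**A.1. Reductions for Theorem 1.** It suffices to treat $d=2$. To see this, let $d\geq3$ and let $I_1\times\dots\times I_d\subset Z(w)$ be an open box in the positive orthant. For real $\chi\in C_c^\infty(I_3\times\dots\times I_d)$ put
$$\tilde w(r)=\int w\big((r^p+\|y\|_p^p)^{1/p}\big)\hat\chi(y)\,dy.$$
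Then $\tilde w\in\mathcal W$, and its planar transform satisfies $\langle u_{\tilde w},\chi_0\rangle=\langle u_w,\chi_0\otimes\chi\rangle$. By the planar theorem, we may therefore divide any two coordinates by $\sqrt R$ without leaving $Z(w)$. Do this in turn for the pairs $(1,2),(2,3),\dots,(d,1)$.

So let $d=2$ and $Q=(0,\infty)^2$. Replace $w$ by $\int w(tr)\psi(t)\,dt$, where $\psi$ is a smooth probability density supported near 1. A fixed neighborhood of the given point remains in the gap, and the conclusion passes to the limit as $\psi$ concentrates at 1.

With $\mathcal E=r\,d/dr$, we may thus assume that all $\mathcal E^nw$ lie in $\mathcal W$, with a common growth exponent. Then $h=h_w$ is smooth away from 0. By (3), $u=u_w$ is smooth on $Q$, and
$$u(\xi)=\tfrac12\int h(\xi'\theta)\,d\sigma(\theta).\tag6$$
Near $\xi'\theta=0$ the integral means the pairing of $h$ with the density of $\xi'\theta$, which is jointly analytic there.

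**A.2. Local structure.** Let $\xi\in Q$. On the unit circle, $\xi'\theta$ has a non-degenerate maximum $s_0(\xi)=\|\xi\|_q$ inside the first quadrant. Its only other critical point is the opposite one. The circle and $\sigma$ are analytic except possibly on the axes, where $|\xi'\theta|$ equals $s_1(\xi)=\xi_1$ or $s_2(\xi)=\xi_2$.

Write $\xi=e^\alpha(1,e^\rho)$ and $H(y)=h(e^y)$. Then $\log s_j=\alpha+\ell_j(\rho)$, where
$$\ell_0=q^{-1}\log(1+e^{q\rho}),\qquad\ell_1=0,\qquad\ell_2=\rho.$$
The three derivatives $\ell_j'(\rho)$ are distinct.

Let $k_j(y,\rho)$ be the density under $\sigma$ of $y=\log(\xi'\theta/s_j)$. Here $\theta$ is near the maximizer for $j=0$, near $(1,0)$ for $j=1$, and near $(0,1)$ for $j=2$. Put $y^{\langle p-1\rangle}=|y|^p/y$. For small $y$,
$$k_0=(-y)_+^{-1/2}A(y,\rho),\qquad k_1=e^{-\rho}B\big(y,e^{-p\rho}y^{\langle p-1\rangle}\big),\qquad k_2(y,\rho)=k_1(y,-\rho),\tag7$$
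where $A$ and $B$ are analytic, $A(0,\rho)>0$, and
$$B(0,\zeta)=1+\zeta+\tfrac{2p-1}p\zeta^2+O(\zeta^3).\tag8$$

The form of $k_0$ follows from the Morse lemma. For $k_1$, write $\theta=(1,t)/(1+|t|^p)^{1/p}$, so that $d\sigma=(1+|t|^p)^{-2/p}dt$. Set $e^\rho t=yT$ and $\zeta=e^{-p\rho}y^{\langle p-1\rangle}$. The definition of $y$ becomes
$$1=\frac{\log(1+yT)}y-\frac{\log(1+y\zeta T^p)}{py}.$$
By the implicit function theorem this has an analytic solution $T(y,\zeta)$ near $(0,0)$, with $T(0,\zeta)=1+\zeta/p+\zeta^2/p+O(\zeta^3)$. Now (7) and (8) hold with
$$B=(1+y\zeta T^p)^{-2/p}\big(T+yT_y+(p-1)\zeta T_\zeta\big).$$

Fix $(\alpha_0,\rho_0)$. Choose $\delta>0$ so small that the power series in (7) converge for $|y|\le2\delta$ and $\rho$ near $\rho_0$. Let $H_j$ be $H$ times a smooth real cutoff that equals 1 near $\alpha_0+\ell_j(\rho_0)$ and is supported within $\delta/4$ of this point. Near $(\alpha_0,\rho_0)$,
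$$u=\sum_{j=0}^2\int_{-\delta}^\delta H_j(\alpha+\ell_j(\rho)+y)\,k_j(y,\rho)\,dy+\text{an analytic function}.\tag9$$
Indeed, opposite points of the circle contribute equally to (6). On each of the two arcs between the critical points, what remains is the pairing of a fixed distribution with a density that is jointly analytic near the support of that distribution.

If $H$ is analytic at $\alpha_0+\ell_j(\rho_0)$, then the $j$th term of (9) is analytic. To see this, split off a short interval around $y=0$, on which the integrand is analytic in the parameters. On the rest, use the argument of $H_j$ as the integration variable. The kernel is then analytic in the parameters, and $H_j$ is analytic near the moving end points. The same splitting proves the following.

- **(C)** Let $K$ be integrable, compactly supported and analytic outside a finite set $\Lambda$. If $v$ is smooth, and analytic at the points of $\alpha-\Lambda$, then $v*K$ is analytic at $\alpha$.

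**Lemma 1** *Let $b$ be holomorphic and polynomially bounded on the sector $|\arg(\lambda-\lambda_0)|\le\pi/4$, where $\lambda_0>0$. If a Schwartz function $v$ is analytic at $\alpha_0$, then so is $\alpha\mapsto\int_{\lambda_0}^\infty b(\lambda)\hat v(\lambda)e^{i\lambda\alpha}d\lambda$.*

**Proof** For $\operatorname{Im}z>0$ let $\beta(z)=\int_{\lambda_0}^\infty b(\lambda)e^{i\lambda z}d\lambda$. Rotating the ray continues $\beta$ to $-\pi/4<\arg z<5\pi/4$. Moreover, $e^{-i\lambda_0z}\beta(z)$ is bounded on closed subsectors away from 0.

For $\operatorname{Im}\alpha>0$ the function in question equals $\int\beta(\alpha-y)v(y)\,dy$. Replace a short segment centered at $\alpha_0$ by the lower semicircle. The resulting integral is holomorphic in a full neighborhood of $\alpha_0$. ∎

**Lemma 2** *Let $J=\{0\}$ if $p$ is an even integer, and $J=\{0,1,2\}$ otherwise. Then $u$ is analytic at $\xi\in Q$ if and only if $h$ is analytic at $s_j(\xi)$ for all $j\in J$.*

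**Proof** For even $p$ the kernels $k_1,k_2$ are analytic, and so are the corresponding terms of (9). The "if" part now follows from the discussion above.

Conversely, let $u$ be analytic at $(\alpha_0,\rho_0)$. Write $H_j=2\operatorname{Re}H_j^+$, where
$$H_j^+(z)=\frac1{2\pi}\int_0^\infty\hat H_j(\lambda)e^{i\lambda z}d\lambda.$$
This is the Cauchy transform of $H_j$. It is smooth on the closed upper half-plane and extends holomorphically to $\mathbb C\setminus\operatorname{supp}H_j$.

Let $k_j^R$ and $k_j^L$ be the continuations of $k_j$ into the upper half-disc from $y>0$ and from $y<0$. In (9), rotate both halves of the path onto $[0,i\delta]$. The circular arcs contribute analytic terms. Hence $u-2\operatorname{Re}U$ is analytic, where
$$U(\alpha,\rho)=\sum_{j\in J}\int_0^\delta H_j^+(\alpha+\ell_j(\rho)+i\eta)\,\kappa_j(\eta,\rho)\,d\eta,\qquad\kappa_j=i(k_j^R-k_j^L)(i\eta,\rho).$$
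By Schwarz reflection, each $U_l=\partial_\rho^lU(\cdot,\rho_0)$ is analytic at $\alpha_0$.

By (7) and (8), $\kappa_j=\eta^{\nu_j}(c_j(\rho)+o(1))$ as $\eta\to0$, uniformly for complex $\rho$ near $\rho_0$. Here $\nu_0=-1/2$ and $\nu_1=\nu_2=p-1$. We have $c_0\neq0$, while $c_1$ and $c_2$ are non-zero multiples of $\sin(\pi p/2)$. Thus $c_j\ne0$ for $j\in J$. As $\lambda\to\infty$ with $|\arg\lambda|\le\pi/4$,
$$a_j(\lambda,\rho):=\int_0^\delta e^{-\lambda\eta}\kappa_j\,d\eta=\Gamma(\nu_j+1)\lambda^{-\nu_j-1}\big(c_j(\rho)+o(1)\big).$$
By Cauchy's estimates in $\rho$, we obtain at $\rho=\rho_0$
$$m_{lj}(\lambda):=e^{-i\lambda\ell_j}\,\partial_\rho^l\big(e^{i\lambda\ell_j}a_j\big)=(i\lambda)^l\,a_j\,\big((\ell_j')^l+o(1)\big).$$
The Vandermonde matrix $((\ell_j')^l)$, with $0\le l<|J|$ and $j\in J$, is invertible. So $(m_{lj})$ has a holomorphic, polynomially bounded inverse on a sector as in Lemma 1. For $\lambda>0$,
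$$\hat U_l(\lambda)=\sum_{j\in J}m_{lj}(\lambda)\,e^{i\lambda\ell_j(\rho_0)}\hat H_j(\lambda).$$
Bounded frequencies contribute entire functions, and after a smooth cutoff near $\lambda=0$ the $U_l$ are Schwartz functions. Invert the system and apply Lemma 1. This shows that $H_j^+$, and hence $H$, is analytic at $\alpha_0+\ell_j(\rho_0)$. ∎

**Lemma 3** *Let $p$ be a non-integer and $\xi^*\in Q$. Suppose that $h$ is analytic at $s_0(\xi^*)$ and at $s_2(\xi^*)$. Suppose also that, near $\xi^*$, $u$ vanishes on one side of the line $\xi_1=\xi_1^*$. Then $h$ is analytic at $\xi_1^*$.*

**Proof** By scaling, let $\xi^*$ correspond to $(0,\rho_0)$. The terms $j=0,2$ of (9) are analytic there. After reflecting $\alpha$ and $H_1$ if necessary, $u$ vanishes for small $\alpha<0$. Also, $e^\rho u(\cdot,\rho)-H_1*K$ is analytic at 0, where
$$K(y)=\sum_{n\ge0}\omega^nB_n(y)\big(y^{\langle p-1\rangle}\big)^n,\qquad\omega=e^{-p\rho}.$$
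The $B_n$ are analytic and independent of $\rho$. By (8), $B_1(0)B_2(0)\ne0$.

Take $\rho\ne\tilde\rho$ near $\rho_0$, with kernels $K$ and $\tilde K$. Truncate $K$ to $|y|\le\delta$ and $\tilde K$ to $|y|\le\delta/2$. Let $v$ and $\tilde v$ be $e^\rho u(\cdot,\rho)$ and $e^{\tilde\rho}u(\cdot,\tilde\rho)$, smoothly localized near 0, with supports in $[0,\delta/4)$.

By the above and (C), $v-H_1*K$ is analytic at $0$ and $\pm\delta/2$. Likewise, $\tilde v-H_1*\tilde K$ is analytic at $0$ and $\pm\delta$. Applying (C) again, we see that
$$a:=v*\tilde K-\tilde v*K=(v-H_1*K)*\tilde K-(\tilde v-H_1*\tilde K)*K$$
is analytic at 0.

Continue $K$ and $\tilde K$ from $y<0$ to a disc slit along the positive axis, and call the continuations $K^L$ and $\tilde K^L$. The function
$$z\mapsto\int\big[v(y)\tilde K^L(z-y)-\tilde v(y)K^L(z-y)\big]dy$$
is holomorphic on a small slit disc. It equals $a$ for negative $z$, and hence throughout. Both of its boundary values on the slit therefore equal $a$. Subtracting them from the definition of $a$ gives
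$$v*\tilde\Delta_\pm=\tilde v*\Delta_\pm\quad\text{near }0,\tag{10}$$
where $\tilde\Delta_\pm$ is defined like
$$\Delta_\pm=K-K^L(\cdot\pm i0)=\sum_{n\ge1}\omega^n(1-e^{\mp i\pi pn})\,b_n,\qquad b_n(y)=B_n(y)\,y_+^{n(p-1)}.$$

All functions in (10) vanish on the negative axis, so we may eliminate $\tilde v$. This gives $v*D=0$ near 0, where $D=\tilde\Delta_+*\Delta_--\tilde\Delta_-*\Delta_+$. In the expansion of $D$ the terms $b_n*b_n$ cancel, leaving
$$D(y)=2i\,\omega\tilde\omega(\omega-\tilde\omega)\,|1-e^{i\pi p}|^2\sin(\pi p)\,(b_1*b_2)(y)+O(y^{4p-3}).$$
Here $b_1*b_2\sim cy^{3p-2}$ with $c\ne0$, and $3p-2<4p-3$. Hence $0\in\operatorname{supp}D$, and (T) shows that $v=0$ near 0.

Thus, for every $\rho$ near $\rho_0$, $u(\cdot,\rho)$ vanishes on some interval $[-1/n,1/n]$. By Baire's theorem, a single $n$ serves on an interval of values of $\rho$. So $u$ vanishes near some point with $\xi_1=\xi_1^*$, and Lemma 2 applies. ∎

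**A.3. Proof (of Theorem 1).** Let $\xi^0\in Z(w)\cap Q$.

*Case 1: $p$ is not an integer.* By Lemma 2, $h$ is analytic at each $s_j(\xi^0)$. Let $L_j\subset(0,\infty)$ be the maximal open interval of analyticity containing that point. Put
$$\Pi=\{\xi\in Q:\|\xi\|_q\in L_0\},\qquad\Omega=\Pi\cap(L_1\times L_2).$$
Both sets are open, and convex in the coordinates $(\xi_1^q,\xi_2^q)$. By Lemma 2, $u$ is analytic on $\Omega$, so it vanishes there.

By Lemma 3, its mirror image, and the maximality of $L_1$ and $L_2$, any boundary point of $\Omega$ in $\Pi$ must be a corner of $L_1\times L_2$. Finitely many points do not disconnect $\Pi$, so $\Omega=\Pi$. Hence $L_1\supset(0,\sup L_0)$. The maximality of $L_0$ now gives $\inf L_0=0$, as required.

*Case 2: $p\ge4$ is even.* By Lemma 2 and symmetry, $u$ vanishes on a shell $a<\|\xi\|_q<b$ containing $\xi^0$, except perhaps on the axes. From
$$x_2^{p-1}\partial_1f_w=x_1^{p-1}\partial_2f_w\tag{11}$$
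we get $\xi_1\partial_2^{p-1}u=\xi_2\partial_1^{p-1}u$. Near a point of the shell with $\xi_2=0$, write $u=\sum_{n\le N}u_n(\xi_1)\delta_0^{(n)}(\xi_2)$, where $\delta_0$ is the Dirac mass. The term of highest order in the equation gives $u_N=0$. So $u$ vanishes on the whole shell.

The part of $u$ enclosed by the shell has compact support and solves the same equation. Its inverse transform is an entire solution of (11), of exponential type and polynomially bounded on $\mathbb R^2$. Each homogeneous Taylor term solves (11), so it equals $c_n\|x\|_p^n$. This is a polynomial only if $c_n=0$ or $p\mid n$.

The inverse transform is therefore $G(x_1^p+x_2^p)$, with $G$ entire of order at most $1/p$. By (PL), $G$ is a polynomial. Hence $u=0$ on $0<\|\xi\|_q<b$.

*Case 3: $p\ge3$ is odd.* By continuity and symmetry, we may assume that $\xi^0$ lies in an open box $I_1\times I_2\subset Z(w)\cap Q$ with $\sup I_1<\inf I_2$.

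Replacing $w$ by $\mathcal Ew$ replaces $h$ by $-(2+s\partial_s)h$ and $u$ by $-(2+\xi'\nabla)u$. By uniqueness for ordinary differential equations along rays, we are free to replace $w$ by $P(\mathcal E)w$ for any non-zero real polynomial $P$.

*Step 1: we may assume $h=0$ on $I_1\cup I_2$.* Write $w(r)=g(r^p)$, $f_n=g^{(n)}(|x_1|^p+|x_2|^p)$ and $\varepsilon_j=\operatorname{sgn}x_j$. For the expressions $T$ below, write $T\equiv0$ if the transform of $x_1^NT$ vanishes on the box for all large $N$.

This property is preserved under linear combinations, differentiation, multiplication by polynomials and division by $x_1$. Derivatives may be computed on $x_1\ne0$, because $f_n=O(|x_1|^{-pn})$ locally and the factor $x_1^N$ removes boundary terms. We have $f_0\equiv0$ and
$$\partial_1f_0=px_1^{p-1}\varepsilon_1f_1,\qquad\partial_1(\varepsilon_1f_1)=px_1^{p-1}f_2,\qquad\partial_2f_0=px_2^{p-1}\varepsilon_2f_1.$$
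So $f_2\equiv0$ and $x_2^{p-1}\varepsilon_2f_1\equiv0$. Next, for $j\ge1$,
$$\partial_2(x_2^j\varepsilon_2f_1)=jx_2^{j-1}\varepsilon_2f_1+px_2^{j+p-1}f_2,\qquad\partial_2(\varepsilon_2f_1)=2\delta_0(x_2)f_1+px_2^{p-1}f_2.$$
Descending in $j$ gives $\delta_0(x_2)g'(|x_1|^p)\equiv0$. Since $|r|(\mathcal Ew)(|r|)=pr^{p+1}g'(|r|^p)$, it follows that $h_{\mathcal Ew}$ is a polynomial on $I_1$. Symmetrically, it is a polynomial on $I_2$. A further polynomial in $s\partial_s$ annihilates both.

*Step 2: we may assume $h=0$ on $|s|<\sup I_2$.* The function
$$x_1^{p-1}\partial_2f_0-x_2^{p-1}\partial_1f_0=p(x_1x_2)^{p-1}(\varepsilon_2-\varepsilon_1)f_1$$
has a transform that vanishes on the box. It is supported in the second and fourth quadrants. Use polar coordinates $x=r(-t,1)/(1+t^p)^{1/p}$, with $r\in\mathbb R$ and $t>0$. They give
$$\int_0^\infty h_*\Big(\frac{\xi_2-\xi_1t}{(1+t^p)^{1/p}}\Big)\frac{t^{p-1}\,dt}{(1+t^p)^2}=0\tag{12}$$
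on the box, where $h_*=\partial_s^{p-2}h_{\mathcal Ew}$ vanishes on $\pm I_1$ and $\pm I_2$.

The argument of $h_*$ decreases from $\xi_2$ to $-\xi_1$ with non-zero derivative. Its density $k_*(s,\xi)$ under the measure in (12) is therefore jointly analytic for $-\xi_1<s<\xi_2$. Let $h_{\rm in}$ be the part of $h_*$ between $-I_1$ and $I_2$. By analytic continuation of (12),
$$\langle h_{\rm in},k_*(\cdot,\xi)\rangle=0\qquad\text{whenever }\xi_1>\inf I_1,\ \xi_2>\inf I_2.$$
Since $k_*(s,R\xi)=R^{-1}k_*(s/R,\xi)$, expanding in $1/R$ gives
$$\langle h_{\rm in},s^n\rangle\,\partial_s^nk_*(0,\xi)=0\qquad(n\ge0,\ \xi\in Q).$$
Inserting the homogeneous distribution $\delta_0^{(n)}$ into the integral in (12) shows that
$$\partial_s^nk_*(0,\xi)=\pm\,\xi_1^{-n-1}\frac{d^n}{dt^n}\Big[t^{p-1}(1+t^p)^{(n+1)/p-2}\Big]_{t=\xi_2/\xi_1}.$$
If $p\nmid n+1$, the bracket is not a polynomial, so the $n$th moment of $h_{\rm in}$ is zero. Thus $r\hat h_{\rm in}(r)=G(r^p)$, where $G$ is entire of order at most $1/p$ and polynomially bounded on $\mathbb R$. By (PL), $h_{\rm in}$ is supported at 0.

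Now $s^{p-2}h_*$ is a non-zero polynomial in $s\partial_s$ applied to the even distribution $h$. Another such polynomial annihilates its part at 0. This completes Step 2.

*Step 3.* Let $(-c,c)$ be the maximal interval on which $h$ vanishes, so that $c\ge\sup I_2$. If $c\ge\|\xi^0\|_q$, then (6) gives $u(\xi^0/R)=0$ for all $R\geq1$, and we are done. Suppose that $c<\|\xi^0\|_q$, and put $\gamma=\log c$.

Parametrize the ray of direction $\rho$ by $\alpha=\log\|\xi\|_q$, and write $u_\rho(\alpha)$ for $u$ on this ray. Choose $b>a>\gamma$ such that the segments $a<\alpha<b$ lie in the box for all $\rho$ near the direction of $\xi^0$. For $\alpha<b$ we have $\xi_1<\xi_2<c$, so only the first and third quadrants contribute to (6). Hence
$$u_\rho=H*K_\rho\quad\text{on }(-\infty,b).$$
Here $K_\rho$ is the density of $y=\log(\|\xi\|_q/\xi'\theta)$, and it is needed only for $y<b-\gamma\le\log(\|\xi\|_q/\xi_2)$.

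Continue $K_\rho$ by following the curve $\theta_1^p+\theta_2^p=1$ out of the first quadrant in both directions. For $\theta=(t,1)/(1+t^p)^{1/p}$, $t>-1$,
$$\frac{d}{dt}\,\xi'\theta=(\xi_1-\xi_2t^{p-1})(1+t^p)^{-1-1/p}.$$
So beyond $(0,1)$ there is a non-degenerate minimum, with value $(\xi_2^q-\xi_1^q)^{1/q}$. The same formula with the coordinates exchanged shows that beyond $(1,0)$ the function decreases to 0 without a critical point.

Consequently $K_\rho$ is analytic on $(0,y_\rho)$, where
$$y_\rho=\frac1q\log\frac{\xi_2^q+\xi_1^q}{\xi_2^q-\xi_1^q}>b-\gamma$$
is strictly monotone in $\rho$. Near $y_\rho$,
$$K_\rho(y)=A_1(y)(y_\rho-y)^{-1/2}+A_2(y),$$
with $A_1,A_2$ analytic and $A_1(y_\rho)\ne0$.

Let $v_\rho=u_\rho1_{(-\infty,b)}$. Its support lies in $[\gamma,a]$ and, by (T), contains $\gamma$. Choose $\rho,\tilde\rho$ with $y_\rho<y_{\tilde\rho}$. On $(-\infty,b)$,
$$v_{\tilde\rho}*K_\rho=H*K_{\tilde\rho}*K_\rho=v_\rho*K_{\tilde\rho}.$$
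The left side is analytic on $(a,\gamma+y_\rho)$ and the right side on $(a,\gamma+y_{\tilde\rho})$. So the left side continues analytically across $\gamma+y_\rho$. On the other hand, continuing it around this point from above and from below produces a jump equal to
$$\pm2i\int_\gamma^{\alpha-y_\rho}v_{\tilde\rho}(y)\,A_1(\alpha-y)\,(\alpha-y-y_\rho)^{-1/2}dy.$$
This jump must vanish for $\alpha$ slightly larger than $\gamma+y_\rho$. By (T), $v_{\tilde\rho}=0$ near $\gamma$, a contradiction. ∎

**A.4. Proof (of Theorem 2).** Sufficiency follows from (3) and Proposition 2. For necessity we need a version of the Gorin–Koldobskii theorem with complex exponents and logarithms.

**Lemma 4** *Let $v(r)=r^\gamma L(\log r)$, where $\gamma\in\mathbb C$ and $L\ne0$ is a polynomial. Let $M\geq0$ be an integer such that $f(x)=x_1^Mv(\|x\|_p)$ is locally integrable. If $\hat f$ vanishes on a non-empty open set, then $\gamma/p$ is a non-negative integer and $L$ is constant.*

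**Proof** By symmetry, the open set may be taken in the positive orthant. For a test function $\chi$ supported in it, the function
$$a\mapsto\int x_1^M\,v\Big(\big(\textstyle\sum_ja_j|x_j|^p\big)^{1/p}\Big)\hat\chi(x)\,dx$$
is holomorphic for $\operatorname{Re}a_j>0$. It vanishes for real $a$ near $(1,\dots,1)$, and hence identically. So $\hat f$ is supported on the coordinate hyperplanes. As $\hat f$ has finite order, $(\partial_1\cdots\partial_d)^nf=0$ for some $n$.

Put $G(S)=v(S^{1/p})$, and fix $x_2,\dots,x_d>0$. The last identity is a linear differential equation for $G$ in the variable $S=x_1^p+S_0$, where $S_0=\sum_{j\ge2}x_j^p>0$. Its coefficients continue holomorphically along all paths avoiding $S_0$. Its leading coefficient $x_1^M\prod_j(px_j^{p-1})^n$ never vanishes along them. Therefore $G$ continues holomorphically to a neighborhood of $S=0$, which gives the claim. ∎

Suppose now that $Z(w)\ne\emptyset$, and write $h=h_w$. Choose an open ball $V\subset Z(w)$ in the positive orthant. Theorem 1 and (3) give
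$$\langle h,k_\chi(R\,\cdot)\rangle=0\qquad(R\ge1,\ \chi\in C_c^\infty(V)).\tag{13}$$

*Step 1: common zeros of Mellin transforms.* Let $\mathcal Mk(z)$ denote the meromorphic continuation of $\int_0^\infty k(s)s^{z-1}ds$. We claim that for each $z\notin(-\infty,0]$ some $\chi\in C_c^\infty(V)$ has $\mathcal Mk_\chi(z)\ne0$.

For $z>0$, any non-zero $\chi\ge0$ works. For non-real $z$, take $\chi=\partial_1^M\chi_0$ with $M>\operatorname{Re}z$. The Fourier transform of $|s|^{z-1}$ and polar coordinates give
$$\mathcal Mk_\chi(z)=\frac{i^M}\pi\,\Gamma(z)\cos\frac{\pi z}2\int x_1^M\|x\|_p^{1-d-z}\,\hat\chi_0(x)\,dx,$$
first for $0<\operatorname{Re}z<1$ and then by continuation. By Lemma 4 this is non-zero for some $\chi_0$.

*Step 2: $h$ solves an Euler equation near 0.* Let $h_c$ be an even, compactly supported distribution that agrees with $h$ near $\{|s|\le\sup_V\|\xi\|_q\}$. Let $N$ be its order. The function $\Theta(z)=\langle h_c,|s|^{-z}\rangle$ is holomorphic for $\operatorname{Re}z<-N$. For $\operatorname{Re}z\le-N-1$ it is bounded by $C(1+|z|)^Ne^{C|\operatorname{Re}z|}$.

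Put
$$k=\prod_{n=0}^{N+1}(s\partial_s-n)\,k_\chi,\qquad\Phi(R)=\langle h_c,k(R\,\cdot)\rangle.$$
Then $k(s)=O(s^{N+2})$ and $\Phi(R)=O(R^{N+2})$ at 0. By (13), $\Phi(R)=0$ for $R\ge1$. So $\mathcal Mk$ and $\mathcal M\Phi$ are holomorphic for $\operatorname{Re}z>-N-2$, and are $O(e^{C\operatorname{Re}z})$ for $\operatorname{Re}z\ge-N-1$.

For $-N-2<\operatorname{Re}z<-N$, the integral $\int_0^\infty k(Rs)R^{z-1}dR$ converges in $C^N$ on compact sets to $|s|^{-z}\mathcal Mk(z)$. Hence on this strip
$$\mathcal M\Phi=\Theta\cdot\mathcal Mk.$$
This continues $\Theta$ meromorphically to the plane. By Step 1 its poles lie in $[-N,0]$, so there are finitely many. Let $P\neq0$ be a polynomial such that $P\Theta$ is entire.

By (K), $P\Theta$ has exponential type. It is polynomially bounded on the line $\operatorname{Re}z=-N-1$, where it equals $\langle P(1+s\partial_s)h_c,|s|^{-z}\rangle$. Mellin inversion and the Paley–Wiener–Schwartz theorem show that $P(1+s\partial_s)h$ vanishes on some interval $(0,\epsilon)$. Since $h$ is even, after multiplying $P$ by further factors it vanishes on $(-\epsilon,\epsilon)$.

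*Step 3: identification.* Extend $h|_{(-\epsilon,\epsilon)}$ to an even tempered solution $h_0$ of this equation on $\mathbb R$. The function $R\mapsto\langle h_0,k_\chi(R\,\cdot)\rangle$ solves an Euler equation and vanishes for large $R$. It therefore vanishes identically.

Split $h_0$ into its generalized eigencomponents $h_i$ for $s\partial_s$. Each is a polynomial in $s\partial_s$ applied to $h_0$, so
$$\langle h_i,k_\chi\rangle=0\qquad(\chi\in C_c^\infty(V)).\tag{14}$$
Away from 0, the inverse transform $W_i$ of $h_i$ equals $|r|^{d-1}v_i(|r|)$, where $v_i(r)=r^{\gamma_i}L_i(\log r)$ for a polynomial $L_i$. In (14) take $\chi=\partial_1^M\chi_0$ with $M$ large, so that $\hat k_\chi$ vanishes to high order at 0. Then (14) says that the transform of $x_1^Mv_i(\|x\|_p)$ vanishes on $V$. By Lemma 4, $v_i(r)=cr^{kp}$ for a constant $c$ and an integer $k\ge0$.

If $c=0$, then $h_i$ is a multiple of an even power of $s$. Taking $\chi\ge0$ in (14) gives $h_i=0$.

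If $c\ne0$, then $W_i=c|r|^{d-1+kp}$ on all of $\mathbb R$, because derivatives of $\delta_0$ have negative degrees of homogeneity. By (3), (14) and Proposition 2, $k\in\mathcal K$.

Thus $h_0$ is the transform of $|r|^{d-1}\sum_{k\in\mathcal K}c_k|r|^{kp}$, with a finite sum. Since $h-h_0$ vanishes near 0, this proves (4). ∎
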